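# On variance function models with an unknown common error law: curvature removes the smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant error variance in $d$-dimensional nonparametric regression can be estimated at the parametric rate only if the regression function has Hölder smoothness $\alpha\ge d/4$. We show that there is no such threshold in an identifiable parametric model in which the standard deviation is a smooth function of the mean, nonaffine on the range of the regression function. The standardized errors are assumed to be identically distributed, with a number of finite moments that depends on $d/\alpha$. Their law is otherwise unknown, and no replicates are needed. For every $\alpha>0$ and every $d$ we obtain $\sqrt n$-consistent, asymptotically normal estimates. For a dispersion parameter multiplying a known analytic function of the mean, with a regular grid design and exponentially integrable errors, the minimax rate is $\max(n^{-1/2},n^{-2\alpha/d})$ if that function is affine and $n^{-1/2}$ in every other case. Tests and a nonparametric version are also given.

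## 1. Introduction

In many experiments the spread of a measurement is governed by its mean level. A standard description [Carroll and Ruppert (1988)] is

$$y_i=g(t_i)+\sigma(g(t_i))\,\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

with design points $t_i\in[0,1]^d$ and independent errors of mean 0 and variance 1. Müller and Zhao (1995) left $g$ unspecified and assumed

$$G(\sigma^2(m))=\theta_0+\sum_{j=1}^{p-1}\theta_jH_j(m)\tag{1.2}$$

for known links $G,H_j$. They sought inference on $\theta$ that is valid whatever the shape of $g$, and obtained the parametric rate for $d=1$ when $g$ has at least two derivatives. We ask how much regularity of $g$ this aim requires.

The literature on variance estimation suggests an answer. If $g$ has Hölder exponent $\alpha$, the minimax rate for a constant variance on a regular grid is $\max(n^{-1/2},n^{-2\alpha/d})$. The term $n^{-2\alpha/d}$ also limits the estimation of a variance that is a smooth function of $t$. See Munk, Bissantz, Wagner and Freitag (2005), Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009). Random designs improve the slow rate, but the threshold remains $\alpha=d/4$ [Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026)].

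We show that this threshold is the exception in (1.1). Suppose that the $\varepsilon_i$ share an unknown law with enough moments, that the family $\sigma_\theta$ is smooth and identifiable, and that $\sigma$ is not affine on the range of $g$. Then all of $\theta$, including the overall level of the variance, is $\sqrt n$-estimable for every $\alpha>0$ and every $d$ (Theorem 4.2).

A short calculation indicates why. Unresolved oscillations of $g$ look like extra noise, but they also modulate the existing noise. For normal errors, an oscillation $\pm\tau\sigma(m)$ about the level $m$ changes skewness and kurtosis by approximately $\tau^2(6s,12s^2)$, where $s=\sigma'(m)$. If $\sigma$ is affine, a different error law imitates this change at all levels simultaneously. If $\sigma$ is curved, the direction of the change turns with $m$, and no single error law can imitate it. Our main step is to prove that such a separation holds to every order of expansion, for every error law with the required moments (Theorem 4.1).

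Removing several orders of nuisance error by projection is an established idea. It goes back to Small and McLeish (1989) and Waterman and Lindsay (1996), and Mackey, Syrgkanis and Zadik (2018) introduced higher-order orthogonality. Bonhomme, Jochmans and Weidner (2024) combine such projections with sample splitting when the likelihood is known. Our estimating equations are a moment version of theirs. Bonhomme, Jochmans, Newey and Weidner (2026) treat moment models by using independent copies of an observation. The question settled here is whether any information survives the projection when the error law is unknown and each mean is observed only once.

Two further results are related. For additive noise of unknown law, Jin, Mackey and Syrgkanis (2025) estimate the $r$th cumulant with a bias of order $r$ in the pilot error, which for the variance is still second order. Belomestny and Panov (2018) estimate the drift of a normal variance-mean mixture at the parametric rate, through a symmetry specific to that family.

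The following cases illustrate the curvature condition.

(A) In the *dispersion model* $\sigma=\theta\sigma_*$, with $\sigma_*$ known and analytic, it fails only if $g$ is constant or $\sigma_*$ is affine. An affine $\sigma_*$ means constant variance, or constant coefficient of variation about some origin. Theorem 4.6 gives the minimax rates.

(B) In the *power model* $\sigma(m)=\theta_0m^{\theta_1}$, with $g$ positive and nonconstant, it holds unless $\theta_1\in\{0,1\}$.

(C) In the *two-component models* $\sigma^2(m)=\theta_0+\theta_1m$ and $\sigma^2(m)=\theta_0+\theta_1m^2$, with $g$ nonconstant, it holds whenever both coefficients are positive.

Section 2 states the model and Section 3 the estimators. Section 4 contains the main results, including adaptation to $\alpha$ and rates for an unspecified $\sigma$. Tests follow in Section 5, and proofs in Sections 6 and 7.

Some limitations should be noted. A common error law is more than Müller and Zhao assumed, and it excludes exact Poisson or binomial responses. Theorem 4.5 shows that it cannot simply be dropped. The number of sample moments used grows like $(d/\alpha)^2$, so very rough means may call for very large samples. No claim of efficiency is made.

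## 2. A variance function model with a common error law

Let $I$ be a known compact interval on which $\sigma$ is positive. Write $g_i=g(t_i)$ and $R=g([0,1]^d)$.

**(M1)** Model (1.1) holds with a continuous $g:[0,1]^d\to I$. The $\varepsilon_i$ are i.i.d. with an unknown law $F$ of mean 0 and variance 1.

The design is fixed and may depend on $n$. Its indices are divided in advance into two sets, called halves.

**(M2)** The empirical distribution of the $t_i$ converges weakly to a law $Q$. There is a $c>0$ such that, for each $\eta>0$ and all large $n$, every axis-parallel cube in $[0,1]^d$ of volume $w\ge n^{\eta-1}$ contains at least $cnw$ points of each half.

This covers regular grids and the designs of Müller and Zhao. It also covers almost every realization of an i.i.d. design whose density is bounded away from zero. Under (M2), the law $\nu=Q\circ g^{-1}$ has support $R$.

The curvature condition is

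**(M3)** $\sigma$ is not affine on $R$.

In particular, $R$ is then a nondegenerate interval. For the parametric part we assume

**(M4)** $\sigma=\sigma_\theta$, with $\theta$ interior to a compact set $\Theta\subset\mathbb R^p$. The map $(\vartheta,m)\mapsto\sigma_\vartheta(m)$ is positive and $C^\infty$ near $\Theta\times I$. On every nondegenerate subinterval of $I$, distinct parameters give distinct functions, and the $p$ components of $\nabla_\vartheta\sigma_\vartheta$ are linearly independent functions.

In (1.2), the last two requirements hold if $G'\ne0$ and $1,H_1,\dots,H_{p-1}$ are analytic and linearly independent.

Fix an order $K\ge2$ and an integer

$$J\ge K^2-K+2.\tag{2.1}$$

Put $\mu_j=E\varepsilon_1^j$, $\mu=(\mu_3,\dots,\mu_J)$ and $\beta=(\theta,\mu)$. We require

**(M5)** $E|\varepsilon_1|^{2J+1}<\infty$.

Models $(g_n,\theta_n,F_n)$ satisfying (M1) are said to *converge* to $(g,\theta,F)$ if $g_n\to g$ uniformly, $\theta_n\to\theta$, $F_n\to F$ weakly, and the absolute moments of $F_n$ of order $2J+1$ are bounded.

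We write $\|\cdot\|_\alpha$ for the Hölder norm, with the convention that for integer $\alpha$ the derivatives of order $\alpha-1$ are Lipschitz. When $\sigma$ is unspecified, we set $\kappa=K+1$ and replace (M4) and (M5) by

**(M6)** For a known $L$, $\sigma$ belongs to $\mathcal S=\{f:I\to[1/L,\infty):\|f\|_\kappa\le L\}$ and $\mu\in[-L,L]^{J-2}$. All moments of $F$ are finite.

## 3. The estimators

### 3.1. Pilot estimators for the regression function

Any estimates $x_i$ of $g_i$ may be used, provided that

**(K1)** $x_i\in I$, and $x_i$ depends on the responses only through the half not containing $i$;

**(K2)** $n^{-1}\sum_i|x_i-g_i|^{K+1}=o_p(n^{-1/2})$.

Thus any polynomial rate of uniform convergence suffices when $K$ is large.

For example, let $\|g\|_\alpha\le L$ with $0<\alpha\le1$. Partition $[0,1]^d$ into cubes of side $1/\lceil n^{1/(2\alpha+d)}\rceil$. Let $x_i$ be the average response of the opposite half over the cube containing $t_i$, truncated to $I$. By (M2), at least a multiple of $n^{2\alpha/(2\alpha+d)}$ responses enter each average. The Hölder condition and Rosenthal's inequality give, for $r\ge2$ and large $n$,

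$$\max_iE|x_i-g_i|^r\le Cn^{-r\alpha/(2\alpha+d)}.\tag{3.1}$$

This bound is uniform over models with $\|g\|_\alpha$, $\sup\sigma$ and $E|\varepsilon_1|^r$ bounded. Under (M5), therefore,

$$\text{(K2) holds whenever }K>d/(2\alpha).\tag{3.2}$$

If all moments are finite, (3.1) also yields $\max_i|x_i-g_i|=o_p(n^{-\rho})$ for each $\rho<\alpha/(2\alpha+d)$.

### 3.2. Estimators for the parametric components

Let $Y_i=(y_i,y_i^2,\dots,y_i^J)^T$. With $\mu_0=\mu_2=1$ and $\mu_1=0$, define $M(m,v,\mu)\in\mathbb R^J$ by

$$M_j(m,v,\mu)=\sum_{l=0}^j\binom jl m^{j-l}v^l\mu_l .$$

Then $EY_i=\Gamma(g_i)$, where $\Gamma(m)=M(m,\sigma(m),\mu)$. Up to a remainder of order $K+1$, an error in $m$ moves $\Gamma(m)$ within

$$W(m)=\operatorname{span}\{\Gamma'(m),\dots,\Gamma^{(K)}(m)\}.$$

We discard these directions. For a trial value $\gamma=(\vartheta,\mu')$ of $\beta$, put $\Gamma(m,\gamma)=M(m,\sigma_\vartheta(m),\mu')$ and $\dot\Gamma=\partial\Gamma/\partial\gamma$. Let $B(m,\gamma)$ be the $J\times K$ matrix with columns $\partial_m^k\Gamma$, $1\le k\le K$, and set

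$$\Pi=\det(B^TB)\,\mathrm{Id}-B\operatorname{adj}(B^TB)B^T,\tag{3.3}$$

where adj denotes the adjugate. This matrix is smooth in $(m,\gamma)$ and satisfies $\Pi B=0$. When $B$ has rank $K$, it is a positive multiple of the projection onto the orthogonal complement of the columns of $B$. By continuity in $B$, it is always positive semidefinite.

With $A=\dot\Gamma^T\Pi$ and $Y=(y,\dots,y^J)^T$, define

$$\psi(y,x,\gamma)=A(x,\gamma)\{Y-\Gamma(x,\gamma)\},\qquad \Psi_n(\gamma)=\frac1n\sum_{i=1}^n\psi(y_i,x_i,\gamma).\tag{3.4}$$

An initial value $\tilde\beta=(\tilde\theta,\tilde\mu)$ is given by

$$\tilde\theta\in\arg\min_{\vartheta\in\Theta}\sum_i\{(y_i-x_i)^2-\sigma_\vartheta^2(x_i)\}^2,\qquad \tilde\mu_j=\frac1n\sum_i\Big(\frac{y_i-x_i}{\sigma_{\tilde\theta}(x_i)}\Big)^j.\tag{3.5}$$

The estimator $\hat\beta=(\hat\theta,\hat\mu)$ is a zero of $\Psi_n$ in $\Theta\times\mathbb R^{J-2}$ nearest to $\tilde\beta$. If there is no zero, put $\hat\beta=\tilde\beta$. All selections are taken to be measurable.

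### 3.3. An estimator for an unspecified variance function

Divide $I$ into bins of equal length $b=b_n\to0$. Let $\mathcal I_l$ consist of the indices in the first half for which $x_i$ falls into bin $l$, and put $n_l=|\mathcal I_l|$. Let $(\check\sigma,\check\mu,(\check g_i))$ minimize

$$\max_{l:\,n_l\ge\sqrt n}\;n_l^{-1/2}\Big|\sum_{i\in\mathcal I_l}\{Y_i-M(m_i,f(m_i),\mu')\}\Big|\tag{3.6}$$

over $f\in\mathcal S$, $\mu'\in[-L,L]^{J-2}$ and $m_i\in I$ with $|m_i-x_i|\le b$. The minimum is attained by compactness. For this estimator we need

**(K3)** $\max_i|x_i-g_i|=o_p(b)$;

**(K4)** for some $N_n\ge\sqrt n$ and all large $n$, every subinterval of $R$ of length $b/2$ contains $g_i$ for at least $N_n$ indices of the first half.

## 4. Asymptotic properties and rates of convergence

The first result says that discarding $W(m)$ leaves both the scale and the error moments identified. Let $M_v(m)$ and $M_\mu(m)$ denote the partial derivatives of $M$ at $(m,\sigma(m),\mu)$.

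**THEOREM 4.1.** *Assume (2.1), and let $F$ have mean 0, variance 1 and $J$ finite moments. There is a set $\mathcal E$ of at most $K-1$ real numbers, depending only on $F$, $K$ and $J$, such that the following holds for every positive $\sigma\in C^K(I)$. Call $m$ regular if $\sigma'(m)\notin\mathcal E$.*

*(a) If $m$ is regular, then $\Gamma'(m),\dots,\Gamma^{(K)}(m),M_v(m)$ are linearly independent.*

*(b) Let $m_0,\dots,m_K$ be regular points with distinct slopes $\sigma'(m_r)$. If $c_r\in\mathbb R$ and $h\in\mathbb R^{J-2}$ satisfy*

$$c_rM_v(m_r)+M_\mu(m_r)h\in W(m_r),\qquad 0\le r\le K,$$

*then $h=0$ and all $c_r=0$.*

*(c) If all moments of $F$ are finite, then $\mathcal E\subset\{0\}$ for all sufficiently large $J$.*

This leads to the central result. Define

$$\Sigma_0=\int(\dot\Gamma^T\Pi\dot\Gamma)(m,\beta)\,d\nu(m),\qquad \Sigma_1=\iint(\psi\psi^T)(m+\sigma(m)z,m,\beta)\,dF(z)\,d\nu(m).$$

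**THEOREM 4.2.** *Under (M1)–(M5), (K1) and (K2), $\Sigma_0$ is positive definite and*

$$\sqrt n(\hat\beta-\beta)\to_{\mathcal L}N(0,\Sigma),\qquad\Sigma=\Sigma_0^{-1}\Sigma_1\Sigma_0^{-1}.\tag{4.1}$$

*The matrix $\Sigma$ is nonsingular if $F$ has more than $J$ support points. The same limit holds for $\sqrt n(\hat\beta-\beta_n)$ along any sequence of models, with parameters $\beta_n$, that converges to $(g,\theta,F)$ and satisfies (K2).*

By (3.2), the theorem applies for every Hölder exponent and every dimension once $K$ is large enough. For the rate alone, no lower bound on the exponent has to be known.

**THEOREM 4.3.** *Fix a design satisfying (M2) and a family satisfying (M4). There exists a single estimator $\theta^*$ such that $\theta^*-\theta=O_p(n^{-1/2})$ whenever (M1) and (M3) hold, $\|g\|_\alpha<\infty$ for some $\alpha>0$, and $Ee^{a|\varepsilon_1|}<\infty$ for some $a>0$.*

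The tuning constants of $\theta^*$ come from a compactness argument and are not explicit. We next drop the parametric form of $\sigma$.

**THEOREM 4.4.** *Under (M1), (M3), (M6), (K1), (K3) and (K4), for every compact set $T\subset R$ of regular points,*

$$\sup_T|\check\sigma-\sigma|+|\check\mu-\mu|=O_p\Big(\Big[\frac{\log n}{N_n}\Big]^{1/2}+b^\kappa\Big).\tag{4.2}$$

To interpret this, assume (M2), $\|g\|_\alpha<\infty$ with $\alpha\le1$, and $\alpha(2\kappa-1)>d$. Use the pilot of Section 3.1 and take $b\asymp n^{-1/(2\kappa+d/\alpha)}$. Then (K3) holds. The preimage of each interval in (K4) contains a cube whose side is of order $b^{1/\alpha}$, so (K4) holds with $N_n\asymp nb^{d/\alpha}$. The rate is therefore

$$n^{-\kappa/(2\kappa+d/\alpha)}(\log n)^{1/2},$$

whose exponent tends to $1/2$ as $\kappa$ grows, however small $\alpha$ is.

If the $g_i$ are spread evenly enough that (K4) holds with $N_n\asymp nb$ for $b\asymp(\log n/n)^{1/(2\kappa+1)}$, one obtains the usual univariate rate $(\log n/n)^{\kappa/(2\kappa+1)}$. If $\sigma'$ has no zero in $R$, Theorem 4.1(c) permits $T=R$ for large $J$.

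The next result shows that neither the curvature nor the common error law can be omitted. The regular grid is $\{1,\dots,n^{1/d}\}^d/n^{1/d}$, where $n^{1/d}$ is an integer.

**THEOREM 4.5.** *Assume (M1) on the regular grid, with $R$ in the interior of $I$. Let $\sigma\in C^2(I)$ satisfy $(\sigma^2)''>-2$, as every affine $\sigma$ does. For all $\alpha,\eta>0$ there are $c,C>0$ with the following property. For large $n$ there is a random function $g^*$ with values in $I$, independent of the errors, such that $\|g^*-g\|_\alpha\le\eta$ and*

$$g^*(t_i)+\sigma(g^*(t_i))\varepsilon_i=g_i+(1+cn^{-2\alpha/d})\,\sigma(g_i)\,\varepsilon_i'.\tag{4.3}$$

*Here the $\varepsilon_i'$ are independent, have mean 0 and variance 1, and satisfy $|\varepsilon_i'-\varepsilon_i|\le Cn^{-\alpha/d}(1+|\varepsilon_i|)$. If $\sigma$ is affine, they are also identically distributed.*

Call $r_n$ the *minimax rate* over a class if some estimator has error $O_p(r_n)$ uniformly over the class and none has error $o_p(r_n)$ uniformly.

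**THEOREM 4.6.** *Let $\sigma=\theta\sigma_*$, where $\sigma_*$ is known, positive and real analytic on $I$, and let the design be the regular grid. For $\alpha>0$ and sufficiently large $L$, consider the models (M1) with*

$$1\le\theta\le2,\qquad\|g\|_\alpha\le L,\qquad\max g-\min g\ge1/L,\qquad Ee^{|\varepsilon_1|}\le L.$$

*The minimax rate for $\theta$ is $\max(n^{-1/2},n^{-2\alpha/d})$ if $\sigma_*$ is affine, and $n^{-1/2}$ otherwise.*

## 5. Tests for the variance function

The covariance in (4.1) is estimated by $\hat\Sigma=\hat\Sigma_0^{-1}\hat\Sigma_1\hat\Sigma_0^{-1}$, where

$$\hat\Sigma_0=\frac1n\sum_i(\dot\Gamma^T\Pi\dot\Gamma)(x_i,\hat\beta),\qquad\hat\Sigma_1=\frac1n\sum_i(\psi\psi^T)(y_i,x_i,\hat\beta).$$

Write $\Sigma_\theta$ and $\hat\Sigma_\theta$ for the blocks belonging to $\theta$. Given an $r\times p$ matrix $\Xi$ of rank $r$, we test $\Xi\theta=\zeta_0$ with

$$T_n=n(\Xi\hat\theta-\zeta_0)^T(\Xi\hat\Sigma_\theta\Xi^T)^{-1}(\Xi\hat\theta-\zeta_0).$$

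**THEOREM 5.1.** *Assume (M1)–(M5), (K1) and (K2), and let $F$ have more than $J$ support points. If $\Xi\theta=\zeta_0$, then $T_n\to_{\mathcal L}\chi_r^2$. Under alternatives $(g,\theta+\zeta/\sqrt n,F)$ satisfying (K2), the limit is noncentral $\chi_r^2$ with noncentrality $(\Xi\zeta)^T(\Xi\Sigma_\theta\Xi^T)^{-1}\Xi\zeta$.*

In example (B), for instance, proportionality of variance and mean can be tested against alternatives of order $n^{-1/2}$ at any Hölder smoothness. Null hypotheses under which $\sigma$ is affine violate (M3) and are not covered. For the limits that a rough mean imposes on tests of homoscedasticity, see Kotekal and Kundu (2023).

## 6. Auxiliary results and proof of Theorem 4.1

We translate the theorem into a statement about differential operators and count dimensions. The counting is in the spirit of Bernstein (1972), but no result from that theory is needed.

Let $\mathcal P_k$ be the space of real polynomials in $z$ of degree at most $k$. With $\partial=d/dz$, put

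$$\mathcal D_k=\Big\{\sum_{l=0}^kp_l(z)\partial^l:\ p_l\in\mathcal P_l\Big\}.$$

These operators map $\mathcal P_J$ into itself. For such an operator $D$, let $[D]$ be the linear functional $\phi\mapsto E(D\phi)(\varepsilon_1)$ on $\mathcal P_J$. Define

$$\mathcal V_k=\{[D]:D\in\mathcal D_k\},\qquad S_k=\{p_k:\ D=\textstyle\sum_{l\le k} p_l\partial^l\in\mathcal D_k,\ [D]=0\},$$

and let $e_k$ be the codimension of $S_k$ in $\mathcal P_k$. The map $p\mapsto[p\,\partial^k]$ from $\mathcal P_k$ onto $\mathcal V_k/\mathcal V_{k-1}$ has kernel $S_k$. Hence

$$\dim\mathcal V_k-\dim\mathcal V_{k-1}=e_k.\tag{6.1}$$

If $D\in\mathcal D_k$ and $[D]=0$, then $[D\circ\partial]=[D\circ z\partial]=0$. These two operators belong to $\mathcal D_{k+1}$ and have leading coefficients $p_k$ and $zp_k$. Therefore

$$S_k+zS_k\subset S_{k+1}.\tag{6.2}$$

**LEMMA 6.1.** *If $1\le q\le J/2$, then $\dim\mathcal V_q\ge2q+1$.*

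PROOF. It suffices to show that a polynomial $\phi\in\mathcal P_{2q}$ must vanish if

$$E\{p(\varepsilon_1)\phi^{(l)}(\varepsilon_1)\}=0\qquad\text{for all }p\in\mathcal P_l,\ 0\le l\le q.\tag{6.3}$$

The choice $l=q$, $p=\phi^{(q)}$ shows that $\phi^{(q)}$ vanishes on the support of $F$. If the support has more than $q$ points, this gives $\deg\phi<q$.

Otherwise the support has $r$ points, where $2\le r\le q$. Taking Lagrange polynomials for $p$, we find that $\phi^{(l)}$ vanishes on the support for $r-1\le l\le q$. Counted with multiplicity, $\phi^{(r-1)}$ then has at least

$$r(q-r+2)=2q+(r-2)(q-r)\ge2q$$

zeros. Its degree is below $2q$, so it vanishes identically, and again $\deg\phi<q$.

In either case, if $\phi\ne0$, then (6.3) fails for $l=\deg\phi$ and $p=1$. □

**LEMMA 6.2.** *Under (2.1), $e_k\ge2$ for $1\le k\le K$.*

PROOF. Suppose $e_k\le1$, so that $\dim S_k\ge k\ge1$. Multiplying an element of maximal degree by $z$ leads out of $S_k$. By (6.2), $\dim S_{k+1}\ge k+1$, that is, $e_{k+1}\le1$. By induction, $e_l\le1$ for all $l\ge K$.

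Put $q=K(K-1)/2+1$, so that $K\le q\le J/2$. Since $\dim\mathcal D_{K-1}=K(K+1)/2$, (6.1) gives

$$\dim\mathcal V_q\le K(K+1)/2+(q-K+1)=2q.$$

This contradicts Lemma 6.1. □

**LEMMA 6.3.** *For each $m\in I$ there are a linear map $\Lambda_m$ from $\mathbb R^J$ to the dual of $\mathcal P_J$ and operators $D_{k,m}\in\mathcal D_k$, $1\le k\le K$, such that*

$$\Lambda_m\Gamma^{(k)}(m)=[D_{k,m}],\qquad\Lambda_mM_v(m)=\frac{[z\partial]}{\sigma(m)},\qquad\Lambda_mM_\mu(m)h=\ell_h .$$

*Here $\ell_h(z^j)=0$ for $j\le2$ and $\ell_h(z^j)=h_j$ for $j\ge3$, so that $\ell_h$ does not depend on $m$. The operator $D_{k,m}$ has no term of order zero, and its leading coefficient is $\sigma(m)^{-k}(1+\sigma'(m)z)^k$.*

PROOF. For $\phi\in\mathcal P_J$, expand $\phi((y-m)/\sigma(m))=\sum_{j=0}^J\phi_jy^j$, and set $(\Lambda_mw)(\phi)=\sum_{j\ge1}\phi_jw_j$. Then $\phi_0+(\Lambda_mM(m+u,v,\mu'))(\phi)$ is obtained from the polynomial $\phi((u+vz)/\sigma(m))$ by replacing each $z^j$ with $\mu_j'$. Differentiating in $v$ and in $\mu'$ at $(u,v,\mu')=(0,\sigma(m),\mu)$ gives the last two identities. The first holds with

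$$(D_{k,m}\phi)(z)=\frac{\partial^k}{\partial u^k}\,\phi\Big(\frac{u+\sigma(m+u)z}{\sigma(m)}\Big)\Big|_{u=0}.$$

Every $u$-derivative of the inner function is affine in $z$. By the chain rule, the coefficient of $\phi^{(l)}(z)$ is a sum of products of $l$ such derivatives, so it lies in $\mathcal P_l$. For $l=k$ it is the $k$th power of the first derivative. □

PROOF OF THEOREM 4.1. Define

$$\mathcal E=\{s\in\mathbb R:(1+sz)^K\in S_K\}.$$

By the Vandermonde determinant, any $k+1$ or fewer polynomials $(1+sz)^k$ with distinct $s$ are linearly independent. Lemma 6.2 gives $\dim S_K\le K-1$, so $|\mathcal E|\le K-1$. Moreover, (6.2) implies

$$(1+sz)^k\notin S_k\qquad\text{for }s\notin\mathcal E,\ 1\le k\le K.\tag{6.4}$$

We record the case of first-order operators. If $D=aD_{1,m}-c\,z\partial$ and $[D]$ vanishes at $z$ and at $z^2$, then

$$a=c=0.\tag{6.5}$$

Indeed, $[D](z)=a/\sigma(m)$, and $[D](z^2)=-2c$ once $a=0$.

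(a) By Lemma 6.3, a linear relation gives $[\sum_ka_kD_{k,m}-c\,z\partial]=0$. If the largest $k$ with $a_k\ne0$ were at least 2, this would contradict (6.4). Now apply (6.5).

(b) By Lemma 6.3 there are operators

$$D_r=\sum_{k=1}^Ka_{rk}D_{k,m_r}-\frac{c_r}{\sigma(m_r)}z\partial\qquad\text{with }[D_r]=\ell_h,\quad0\le r\le K.$$

Suppose that the largest $k$ for which some $a_{rk}\ne0$ is at least 2. Put $s_r=\sigma'(m_r)$ and $b_r=a_{rk}\sigma(m_r)^{-k}$. Since $[D_r-D_{r'}]=0$,

$$b_r(1+s_rz)^k-b_{r'}(1+s_{r'}z)^k\in S_k\qquad\text{for all }r,r'.$$

Some $b_r$ is nonzero, and then (6.4) forces all of them to be nonzero. The differences with $r'=0$ and $r=1,\dots,k$ are therefore linearly independent. This gives $e_k\le1$, contrary to Lemma 6.2.

Hence $a_{rk}=0$ for all $k\ge2$. Since $\ell_h$ vanishes at $z$ and $z^2$, (6.5) gives $a_{r1}=c_r=0$. Consequently $\ell_h=0$, and so $h=0$.

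(c) The finite sets $\mathcal E$ decrease as $J$ grows, so it suffices to rule out an $s\ne0$ belonging to all of them. For such an $s$, consider the operators $D\in\mathcal D_K$ with leading coefficient $(z+1/s)^K$ and $[D]=0$ on $\mathcal P_J$. They form nonempty affine spaces of finite dimension that decrease in $J$. These spaces therefore have a common element $D$.

Apply $D$ to $(z+1/s)^j$ for even $j\ge K$, and put $X=\varepsilon_1+1/s$. With $C$ independent of $j$, we obtain

$$j(j-1)\cdots(j-K+1)\,EX^j\le Cj^{K-1}\max_{0\le i\le j}E|X|^i.$$

Because $EX^2\ge1$, the maximum equals $EX^j$. The inequality is thus false for large $j$. □

## 7. Proofs of Theorems 4.2–4.6 and 5.1

The letter $C$ denotes constants that do not depend on $n$. In Lemma 7.1 and the proof of Theorem 4.2 we work along a convergent sequence of models, so that $g_i=g_n(t_i)$. Since $I$ is bounded, (K2) implies

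$$n^{-1}\sum_i|x_i-g_i|^r\to_p0\qquad\text{for every }r>0.\tag{7.1}$$

**LEMMA 7.1.** *Let $U$ be compact. Let $f(y,x,\gamma)$ be a polynomial in $y$ of degree at most $2J$, with coefficients that are smooth near $I\times U$. Under the assumptions of Theorem 4.2, uniformly in $\gamma\in U$,*

$$\frac1n\sum_if(y_i,x_i,\gamma)\to_p\iint f(m+\sigma(m)z,m,\gamma)\,dF(z)\,d\nu(m).$$

PROOF. Replacing $x_i$ by $g_i$ changes the average by at most $Cn^{-1}\sum_i|x_i-g_i|(1+|y_i|^{2J})$. This is $o_p(1)$ by Hölder's inequality and (7.1).

The new summands are independent and have bounded moments of order $1+1/(2J)$, so the weak law of large numbers applies for each $\gamma$. Their average expectation tends to the stated limit, by (M2) and the convergence of $g_n$, $\theta_n$ and the first $2J$ moments of $F_n$. Finally, the average is Lipschitz in $\gamma$ with a constant that is $O_p(1)$. This gives uniformity. □

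PROOF OF THEOREM 4.2. *Nonsingularity.* Suppose $u^T\Sigma_0u=0$ for some $u=(a,h)\in\mathbb R^p\times\mathbb R^{J-2}$. By continuity, $\Pi\dot\Gamma u=0$ throughout $R$.

By (M3), $R$ contains a nondegenerate interval on which $\sigma''\ne0$. As $\mathcal E$ is finite, we may shrink it to a nondegenerate interval $R_0$ of regular points. On $R_0$ the matrix $B$ has rank $K$, by Theorem 4.1(a). Hence

$$\dot\Gamma(m,\beta)u=\{a^T\nabla_\theta\sigma_\theta(m)\}M_v(m)+M_\mu(m)h\in W(m),\qquad m\in R_0.$$

Distinct points of $R_0$ have distinct slopes. Theorem 4.1(b) thus gives $h=0$ and $a^T\nabla_\theta\sigma_\theta=0$ on $R_0$, and (M4) gives $a=0$. So $\Sigma_0$ is positive definite.

For $u\ne0$ it follows that $\Pi\dot\Gamma u\ne0$ on a set of positive $\nu$-measure. On that set, $u^T\psi$ is a nonconstant polynomial in $y$ of degree at most $J$. If $F$ has more than $J$ support points, then $u^T\Sigma_1u>0$.

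*The estimating function at the true parameter.* In this step, evaluate $A$ and $\Gamma$ at $\beta_n$, and put $Z_i=Y_i-\Gamma(g_i)$. Then

$$\sqrt n\,\Psi_n(\beta_n)=\frac1{\sqrt n}\sum_iA(g_i)Z_i+\frac1{\sqrt n}\sum_i\{A(x_i)-A(g_i)\}Z_i+\frac1{\sqrt n}\sum_iA(x_i)\{\Gamma(g_i)-\Gamma(x_i)\}.$$

The $Z_i$ are independent and centered, with bounded moments of order $2+1/J$. By Lyapunov's theorem, the first term converges in law to $N(0,\Sigma_1)$.

Split the second term into its two halves. By (K1), each part has conditional mean zero given the opposite half. Its conditional second moment is at most $Cn^{-1}\sum_i|x_i-g_i|^2$. The second term is therefore $o_p(1)$.

In the third term, expand $\Gamma(g_i)$ about $x_i$ to order $K$. Since $\Pi B=0$, only the remainder contributes. The term is at most $Cn^{-1/2}\sum_i|x_i-g_i|^{K+1}$, which is $o_p(1)$ by (K2). Thus

$$\sqrt n\,\Psi_n(\beta_n)\to_{\mathcal L}N(0,\Sigma_1).\tag{7.2}$$

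*The root.* By Lemma 7.1, the criterion in (3.5), divided by $n$, converges uniformly to a constant plus $\int(\sigma_\vartheta^2-\sigma_\theta^2)^2d\nu$. By (M4), the only minimizer of this limit is $\theta$. Hence $\tilde\theta\to_p\theta$, and another use of the lemma gives $\tilde\beta\to_p\beta$.

The lemma also shows that the Jacobian $\Psi_n'$ converges uniformly near $\beta$ to a continuous limit. At $\beta$ this limit is $-\Sigma_0$, because the derivative of $A$ multiplies a centered vector. Choose a small closed ball $U$ about $\beta$. With probability tending to one, the map

$$\gamma\mapsto\gamma+\Sigma_0^{-1}\Psi_n(\gamma)$$

has Lipschitz constant at most $1/2$ on $U$ and, by (7.2), sends $U$ into itself. Then $\Psi_n$ has exactly one zero in $U$, and this zero lies within $2|\Sigma_0^{-1}\Psi_n(\beta_n)|=O_p(n^{-1/2})$ of $\beta_n$.

Since $\tilde\beta$ is consistent, this zero equals $\hat\beta$ with probability tending to one. Consequently

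$$0=\Psi_n(\beta_n)-\{\Sigma_0+o_p(1)\}(\hat\beta-\beta_n),$$

and (7.2) completes the proof. □

PROOF OF THEOREM 4.3. We intersect confidence sets, following Lepski (1990) and Goldenshluger and Nemirovski (1997). For $K\ge\max(d,2)$, let $\mathcal C_K$ consist of the models (M1) with $\theta\in\Theta$ that satisfy

$$|g(s)-g(t)|\le K|s-t|_\infty^{d/K},\qquad\operatorname{dist}(\theta,\partial\Theta)\ge1/K,$$

$$Ee^{|\varepsilon_1|/K}\le2,\qquad\max_R\sigma_\theta'-\min_R\sigma_\theta'\ge1/K.$$

These classes increase with $K$, and every model in the theorem belongs to one of them. By the theorems of Arzelà–Ascoli and Prokhorov, each sequence in $\mathcal C_K$ has a subsequence converging, in the sense of Section 2, to a member of $\mathcal C_K$.

Let $\hat\theta_K$ be the estimator of order $K$, with $J=K^2-K+2$ and the pilot for $\alpha=d/K$. By (3.2) and Theorem 4.2, $\sqrt n(\hat\theta_K-\theta_n)$ is tight along every such subsequence. Hence there are constants $C_K$ and strictly increasing integers $n_K$ with

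$$\sup_{n\ge n_K}\ \sup_{\mathcal C_K}P(\sqrt n|\hat\theta_K-\theta|>C_K)\le2^{-K}.$$

Put $K_n=\max\{K:n_K\le n\}$, and let $\mathcal B_K$ be the closed ball of radius $C_K/\sqrt n$ about $\hat\theta_K$. Take the smallest $k$ for which $\bigcap_{k\le K\le K_n}\mathcal B_K$ is nonempty, and choose $\theta^*$ in this intersection.

Suppose the model lies in $\mathcal C_K$ and $n\ge n_K$. With probability at least $1-2^{1-K}$, all of $\mathcal B_K,\dots,\mathcal B_{K_n}$ contain $\theta$. On that event $\theta^*\in\mathcal B_K$, so $|\theta^*-\theta|\le2C_K/\sqrt n$. Since $K$ can be taken arbitrarily large, the claim follows. □

PROOF OF THEOREM 4.4. Put $\delta=\check\sigma-\sigma$ and $h=\check\mu-\mu$, and define

$$\eta_n=(\log n/N_n)^{1/2},\qquad\omega_n=\eta_n+b,\qquad r_n=\eta_n+b^\kappa .$$

By (M3), $\sigma'$ takes a whole interval of values on $R$. We may therefore enlarge $T$ to include regular points $m_0,\dots,m_K$ with distinct slopes.

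*The stochastic error.* Condition on the second half, which fixes the sets $\mathcal I_l$. Truncate the coordinates of $Y_i-\Gamma(g_i)$ at $n^{1/8}$. As all moments are finite, this changes none of them with probability tending to one, and it shifts their means by $O(n^{-1})$. At most $\sqrt n$ bins enter (3.6), each with $n_l\ge\sqrt n$. Bernstein's inequality then shows that, with probability tending to one, (3.6) is at most $C(\log n)^{1/2}$ at the true values.

We work on this event and, by (K3), also assume $\max_i|x_i-g_i|<b/4$. The true values are then admissible in (3.6). Every bin contained in $R$ has $n_l\ge N_n$, by (K4) applied to its middle half. For all these bins,

$$\Big|\frac1{n_l}\sum_{i\in\mathcal I_l}\{M(\check g_i,\check\sigma(\check g_i),\check\mu)-\Gamma(g_i)\}\Big|\le C\eta_n.\tag{7.3}$$

*A first bound.* For $m\in R$, put $I_m=I\cap[m-4\kappa b,m+4\kappa b]$ and $\Delta(m)=\sup_{I_m}|\delta|$. For large $n$, we can select $\kappa$ bins contained in $R$, at mutual distances at least $3b$, whose $b$-neighborhoods in $I$ lie in $I_m$. For indices in these bins, $g_i$ and $\check g_i$ belong to $I_m$. So (7.3) gives

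$$|M(m,\check\sigma(m),\check\mu)-M(m,\sigma(m),\mu)|\le C\omega_n.$$

Now $M_2=m^2+v^2$, and $M_j$ is $v^j\mu_j$ plus terms involving only lower moments. Using these coordinates in turn, we obtain, uniformly in $m\in R$,

$$\Delta(m)+|h|\le C\omega_n.\tag{7.4}$$

*The refined bound.* By (7.4) and Taylor's formula, in the selected bins,

$$M(\check g_i,\check\sigma(\check g_i),\check\mu)-\Gamma(\check g_i)=M_v(m)\delta(\check g_i)+M_\mu(m)h+O\big(\omega_n\{\Delta(m)+|h|\}\big).$$

Since $\Gamma^{(K)}$ is Lipschitz, expansion about $m$ shows that $\Gamma(\check g_i)-\Gamma(g_i)$ is within $Cb^\kappa$ of $W(m)$. By the intermediate value theorem, the average of $\delta(\check g_i)$ over $\mathcal I_l$ equals $\delta(u_l)$ for some $u_l\in I$ within $b$ of bin $l$. Thus (7.3) yields

$$\operatorname{dist}\big(\delta(u_l)M_v(m)+M_\mu(m)h,\ W(m)\big)\le C\big[r_n+\omega_n\{\Delta(m)+|h|\}\big].\tag{7.5}$$

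By Theorem 4.1(a) and compactness, the distance from $M_v(m)$ to $W(m)$ is bounded away from zero on $T$. For $m\in T$ this gives

$$|\delta(u_l)|\le C\{r_n+|h|+\omega_n\Delta(m)\}.$$

On $I_m$, the function $\delta$ is within $Cb^\kappa$ of a polynomial of degree $\kappa-1$. The $\kappa$ points $u_l$ are at least $b$ apart, so Lagrange interpolation gives $\Delta(m)\le C\max_l|\delta(u_l)|+Cb^\kappa$. Since $\omega_n\to0$, we conclude that

$$\sup_{m\in T}\Delta(m)\le C(r_n+|h|).\tag{7.6}$$

Finally, Theorem 4.1(b) says that

$$(c_0,\dots,c_K,h)\mapsto\sum_{r=0}^K\operatorname{dist}\big(c_rM_v(m_r)+M_\mu(m_r)h,\ W(m_r)\big)$$

is a norm. Apply (7.5) and (7.6) at $m_0,\dots,m_K$ to get $|h|\le C(r_n+\omega_n|h|)$. Hence $|h|\le Cr_n$, and (7.6) gives (4.2). □

PROOF OF THEOREM 4.5. As in Wang, Brown, Cai and Levine (2008), we place independent bumps at the grid points. Here the unknown error law absorbs them exactly. For $m\in R$ and small $\tau\ge0$, let

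$$\chi(m,\tau)=\tau^2+\tfrac12\{\sigma^2(m+\tau)+\sigma^2(m-\tau)\}-\sigma^2(m).$$

The condition $(\sigma^2)''>-2$ gives $\chi(m,\tau)\ge c_1\tau^2$ for some $c_1>0$. Put $\lambda=1+cn^{-2\alpha/d}$ with $c\le1$. For large $n$, continuity provides numbers $0\le\tau_i\le C\sqrt c\,n^{-\alpha/d}$ such that

$$\chi(g_i,\tau_i)=(\lambda^2-1)\sigma^2(g_i).$$

Let $\xi_i$ be independent symmetric signs, independent of the errors. Let $\varphi$ be smooth and supported in $[-1/4,1/4]^d$, with $0\le\varphi\le\varphi(0)=1$. Set

$$g^*(t)=g(t)+\sum_i\xi_i\tau_i\,\varphi(n^{1/d}(t-t_i)).$$

The bumps have disjoint supports, so $\|g^*-g\|_\alpha\le C\sqrt c$, which is at most $\eta$ for small $c$. For large $n$, $g^*$ takes values in $I$.

The left side of (4.3) is $g_i+\xi_i\tau_i+\sigma(g_i+\xi_i\tau_i)\varepsilon_i$. These variables are independent, with means $g_i$ and variances $\lambda^2\sigma^2(g_i)$. Standardizing them defines the $\varepsilon_i'$. The bound on $|\varepsilon_i'-\varepsilon_i|$ follows because $\sigma$ is Lipschitz and bounded away from zero.

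If $\sigma$ has constant slope $s$, then $\chi(m,\tau)=(1+s^2)\tau^2$. Hence $\tau_i=\bar\tau\sigma(g_i)$ with a common $\bar\tau$, and

$$\varepsilon_i'=\lambda^{-1}\{\bar\tau\xi_i+(1+s\bar\tau\xi_i)\varepsilon_i\}.$$

These variables are identically distributed. □

PROOF OF THEOREM 4.6. *Lower bounds.* Fix a nonconstant smooth $g$ with range in the interior of $I$, and take normal errors. Let $L$ be large enough that the constraints on $g$ and $F$ hold strictly. The models with $\theta=1$ and $\theta=1+n^{-1/2}$ have bounded Kullback–Leibler divergence. Hence no estimator has error $o_p(n^{-1/2})$ uniformly.

If $\sigma_*$ is affine, apply Theorem 4.5 with small $\eta$. For large $n$, it exhibits a mixture of members of the class with $\theta=1$ whose data have exactly the law of a member with $\theta=1+cn^{-2\alpha/d}$. Hence no estimator has error $o_p(n^{-2\alpha/d})$ uniformly.

*Upper bound for nonaffine $\sigma_*$.* By analyticity, $\sigma_*$ is affine on no interval. Every sequence in the class therefore has a convergent subsequence whose limit satisfies (M1)–(M5), with $\Theta=[1/2,3]$. Use the pilot for the exponent $\min(\alpha,1)$, and choose $K$ according to (3.2). Theorem 4.2 gives tightness of $\sqrt n(\hat\theta-\theta_n)$ along all these subsequences, and hence the uniform rate $n^{-1/2}$.

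*Upper bound for affine $\sigma_*$.* Extend $\sigma_*$ affinely to $\mathbb R$, and call its slope $s$. Put $a=\lceil\alpha\rceil$, and let $w_0,\dots,w_a$ be the coefficients of the $a$th difference, scaled so that $\sum w_j^2=1$. Cut the grid lines in the first coordinate direction into disjoint runs of $a+1$ consecutive points, discarding leftover points. Index the points within a run by $j$. Let $U_n$, $V_n$ and $q_n$ be the averages over all runs of, respectively,

$$\Big(\sum_jw_jy_j\Big)^2,\qquad\sum_jw_j^2\sigma_*^2(y_j),\qquad\sum_jw_j^2\sigma_*^2(g_j).$$

Each run satisfies $\sum_jw_jg_j=O(n^{-\alpha/d})$, and $\sigma_*(y_j)=\sigma_*(g_j)(1+s\theta\varepsilon_j)$. Therefore

$$EU_n=\theta^2q_n+O(n^{-2\alpha/d}),\qquad EV_n=(1+s^2\theta^2)q_n.$$

Both statistics have variance $O(1/n)$, and $q_n$ is bounded away from zero. Thus $|U_n/(V_n-s^2U_n)|^{1/2}$ estimates $\theta$ with error $O_p(n^{-1/2}+n^{-2\alpha/d})$, uniformly over the class. □

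PROOF OF THEOREM 5.1. The alternatives form a convergent sequence of models, and $\zeta=0$ gives the null hypothesis. Lemma 7.1 and the consistency of $\hat\beta$ imply $\hat\Sigma\to_p\Sigma$. By Theorem 4.2,

$$\sqrt n(\Xi\hat\theta-\zeta_0)\to_{\mathcal L}N(\Xi\zeta,\ \Xi\Sigma_\theta\Xi^T),$$

with a nonsingular covariance matrix. Slutsky's theorem gives both assertions. □
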